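# A short proof of the error bounds and level set results for two classes of merit functions on the infinite-dimensional second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main results of Sun and Chen on the second-order cone complementarity problem in a Hilbert space. If the two defining mappings are Lipschitz and jointly strongly monotone, and one is strongly monotone, the problem has a unique solution and two classes of merit functions give global error bounds. If the mappings are jointly monotone and jointly norm-coercive, and the problem is strictly feasible, the merit functions have bounded level sets. Both statements need growth conditions on the terms of the merit functions, which we make explicit. Uniqueness, the error bounds and the level set bounds all come from one elementary inequality. We also obtain the derivatives of the two Fischer–Burmeister type terms from one identity that holds at every point.

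## 1. INTRODUCTION

Fix a unit vector $e$ in a real Hilbert space $\mathcal H$ of dimension at least two. Write $x=x'+\lambda e$ and $y=y'+\mu e$ with $x',y'\perp e$, and put $\alpha_1(x):=\lambda-\|x'\|$. The second-order cone and its Jordan product are
$$\mathbb K:=\{x\mid \alpha_1(x)\ge0\},\qquad x\bullet y:=\mu x'+\lambda y'+\langle x,y\rangle e .$$
Given $F,G:\mathcal H\to\mathcal H$, the complementarity problem asks for $\zeta\in\mathcal H$ with
$$F(\zeta)\in\mathbb K,\qquad G(\zeta)\in\mathbb K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.\tag{1}$$

A merit function turns (1) into an unconstrained minimization problem. Luo and Tseng [7] introduced a class of such functions for the nonnegative orthant. Tseng [11] carried it to semidefinite matrices, and Chen [2] treated it, together with a variant, for finite-dimensional second-order cones. In Hilbert space, Chiang, Pan and Chen [4] studied the Fischer–Burmeister function, and Sun and Chen [10] studied the two classes
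$$f_{LT}(\zeta):=\psi_0(\langle F(\zeta),G(\zeta)\rangle)+\psi(F(\zeta),G(\zeta)),\tag{2}$$
$$\widehat f_{LT}(\zeta):=\tfrac12\|(F(\zeta)\bullet G(\zeta))_+\|^2+\psi(F(\zeta),G(\zeta)).\tag{3}$$
Here $x_+$ is the projection of $x$ onto $\mathbb K$. The $C^1$ function $\psi_0$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$.

With $d(x):=\|(-x)_+\|$, the relevant conditions on $\psi:\mathcal H\times\mathcal H\to\mathbb R_+$ are the following.

* **(C1)** $\psi(x,y)=0$ and $\langle x,y\rangle\le0$ if and only if $x,y\in\mathbb K$ and $\langle x,y\rangle=0$.
* **(C2)** There is $\alpha>0$ such that $\psi(x,y)\ge\alpha\,(d(x)^2+d(y)^2)$ for all $x,y$.
* **(C3)** $\psi(x^k,y^k)\to\infty$ whenever $\alpha_1(x^k)\to-\infty$ or $\alpha_1(y^k)\to-\infty$.

The main results of [10] are its Propositions 4.1–4.4, on unique solvability, error bounds and bounded level sets. We prove them in Section 4, without the restriction [10, (26)] on the Lipschitz and monotonicity constants and without differentiability of $F$ and $G$. Two hypotheses are tacit in those statements: (C2) for the error bounds in terms of (2) and (3), and unboundedness of $\psi_0$ for the boundedness of *all* level sets of $f_{LT}$. Remark 4.1 shows that the statements are false without them.

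The proof differs from those in [2, 10] in three places.

1. One inequality, Lemma 4.2, replaces both the error bound argument and the analysis of spectral values along unbounded sequences. It contains a radius $r$. The case $r=0$ gives uniqueness and the error bounds, and the case $r>0$ gives bounded level sets.
2. The three-case comparison of $\langle x,y\rangle$ with $\|(x\bullet y)_+\|$ becomes the one-line estimate (6), with constant $1$ instead of $\sqrt2$. Conditions (C1)–(C3) are verified for the standard examples without operator inequalities.
3. For differentiability, [10] imports the result for the Fischer–Burmeister function and treats its positive part in three cases and three further subcases. We handle both functions at once, without differentiating a square root.

The existence step is the classical contraction argument of Zarantonello [12] and Lions and Stampacchia [6], and we claim no novelty for it. Anh, Hai and Manh [1, Theorem 2.2] already showed, by inverting the strongly monotone mapping, that no restriction on the constants is needed. We use without proof only the contraction principle and the basic properties of projections.

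Throughout, $P_C$ is the projection onto a closed convex set $C$, $S$ is the set of unit vectors orthogonal to $e$, $x^2:=x\bullet x$, and $L_xv:=x\bullet v$. Derivatives of real functions are identified with vectors of $\mathcal H$.

## 2. PRELIMINARIES

The closed convex cone $\mathbb K$ is self-dual by the Cauchy–Schwarz inequality. Moreau's decomposition [8] therefore reads
$$x=x_+-(-x)_+,\qquad\langle x_+,(-x)_+\rangle=0 .$$
In particular, $d(x)$ is the distance from $x$ to $\mathbb K$, and
$$-d(x)\|c\|\le\langle x,c\rangle\le\langle x_+,c\rangle\qquad(c\in\mathbb K).\tag{4}$$
Since $\alpha_1(x)=\min_{w\in S}\langle x,e+w\rangle$ and $x-\alpha_1(x)e\in\mathbb K$, we get
$$-\alpha_1(x)/\sqrt2\le d(x)\le\max\{0,-\alpha_1(x)\}.\tag{5}$$
Since $\langle x,y\rangle=\langle x\bullet y,e\rangle$, taking $c=e$ in (4) gives
$$\max\{0,\langle x,y\rangle\}\le\|(x\bullet y)_+\|.\tag{6}$$

The Jordan product is bounded, bilinear and commutative, with identity $e$. For $v=v'+\omega e$, the expression
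$$\langle x\bullet y,v\rangle=\lambda\mu\omega+\lambda\langle y',v'\rangle+\mu\langle x',v'\rangle+\omega\langle x',y'\rangle$$
is symmetric in $x,y,v$. We use this symmetry freely. From $x^2=2\lambda x'+\|x\|^2e$ we obtain
$$\langle x^2,e+w\rangle=\|x'+\lambda w\|^2\qquad(w\in S),\tag{7}$$
so squares lie in $\mathbb K$.

Conversely, each $s=s'+\sigma e\in\mathbb K$ has a unique square root $z=z'+\tau e$ in $\mathbb K$. Indeed, the conditions are $2\tau z'=s'$, $\tau^2+\|z'\|^2=\sigma$ and $\tau\ge\|z'\|$. Their only solution is $z=0$ if $s=0$, and otherwise it is given by
$$\tau\pm\|z'\|=\sqrt{\sigma\pm\|s'\|},\qquad z'=s'/(2\tau).\tag{8}$$

**Definition 2.1.** The mappings $F,G$ are *$\rho$-jointly strongly monotone*, where $\rho>0$, if
$$\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge\rho\|\zeta-\xi\|^2\qquad(\zeta,\xi\in\mathcal H).$$
They are *jointly monotone* if this holds with $\rho=0$. The mapping $F$ is *strongly monotone* if $F$ and the identity $I$ are jointly strongly monotone.

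## 3. THE TWO CLASSES OF MERIT FUNCTIONS

In this section we write
$$z=z(x,y)=z'+\tau e:=(x^2+y^2)^{1/2},\qquad\phi:=z-x-y .$$
Comparing $e$-components in $z^2=x^2+y^2$ gives $\|z\|^2=\|x\|^2+\|y\|^2$. The three choices of $\psi$ in [10] are
$$\psi_1:=\tfrac12\big(d(x)^2+d(y)^2\big),\qquad\psi_{FB}:=\tfrac12\|\phi\|^2,\qquad\psi_2:=\tfrac12\|\phi_+\|^2 .$$
Our first lemma adapts the familiar eigenvector proof that the matrix square root is monotone.

**Lemma 3.1.** *Let $x,y\in\mathcal H$.*

*(a) The vectors $z-x$ and $z-y$ lie in $\mathbb K$.*

*(b) If $x,y\in\mathbb K$ and $\langle x,y\rangle=0$, then $x\bullet y=0$ and $\phi=0$.*

*Proof.* (a) Put $a=z-x$ and $\theta=\alpha_1(a)$. Choose $w\in S$ with $a'=-\|a'\|w$, and let $c=e+w\in\mathbb K$. Then $\langle a,c\rangle=\theta$ and $a\bullet c=\theta c$. Since $y^2=(z+x)\bullet a$,
$$0\le\langle y^2,c\rangle=\langle 2z-a,a\bullet c\rangle=2\theta\langle z,c\rangle-\theta^2 .$$
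As $\langle z,c\rangle\ge0$, this forces $\theta\ge0$. The same argument applies to $z-y$.

(b) We have $\|\mu x'+\lambda y'\|^2\le2\lambda^2\mu^2+2\lambda\mu\langle x',y'\rangle=2\lambda\mu\langle x,y\rangle=0$. Thus $x\bullet y=0$, so $(x+y)^2=x^2+y^2$ and $z=x+y$. ∎

**Proposition 3.1.** *The functions $\psi_1,\psi_{FB},\psi_2$ satisfy (C1)–(C3), with $\alpha=\frac12,\frac14,\frac14$, respectively.*

*Proof.* By Lemma 3.1(a), $x+\phi_+=(z-y)+(-\phi)_+\in\mathbb K$. Hence $d(x)\le\|\phi_+\|\le\|\phi\|$, and likewise for $y$. This proves (C2) for $\psi_2$ and $\psi_{FB}$, and for $\psi_1$ it holds by definition. Condition (C2) implies (C3) by (5), and it also implies the "only if" part of (C1). The "if" part follows from Lemma 3.1(b). ∎

By (6) and Lemma 3.1(b), for any $\psi$ satisfying (C1) the zeros of $f_{LT}$ and of $\widehat f_{LT}$ are exactly the solutions of (1).

The rest of this section concerns derivatives and is not used in Section 4. Put $p:=\phi$ when $\psi=\psi_{FB}$, and $p:=\phi_+$ when $\psi=\psi_2$. In both cases $\langle\phi,p\rangle=\|p\|^2=2\psi(x,y)$. The useful fact is that $p$ lies in the range of $L_z$ even when $L_z$ is singular.

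The Lipschitz property, the boundary relations and the inequality in the next two lemmas are known; see [9], [3] and [5], respectively, for finite dimensions. We give direct proofs.

**Lemma 3.2.** *Let $x,y\in\mathcal H$.*

*(a) $\|z(x+h,y+k)-z(x,y)\|=O(\|h\|+\|k\|)$ as $(h,k)\to0$.*

*(b) There is $u\in\mathcal H$ with $z\bullet u=p$.*

*Proof.* (a) At the origin, use $\|z(h,k)\|^2=\|h\|^2+\|k\|^2$. In general, (7) and (8) show that $\tau\pm\|z'\|$ are the maximum and minimum over $w\in S$ of
$$\big(\|x'+\lambda w\|^2+\|y'+\mu w\|^2\big)^{1/2}.$$
These seminorms in $(x,y)$ are all $\sqrt2$-Lipschitz, so $\tau$ is Lipschitz. Away from the origin $\tau>0$, and $z=\tau e+(\lambda x'+\mu y')/\tau$ is locally Lipschitz.

(b) We have $\|L_z-\tau I\|\le\|z'\|$, so $L_z$ is invertible if $\tau>\|z'\|$. If $z=0$, then $x=y=p=0$ and we take $u=0$. Otherwise $z=\tau(e+w)$ with $\tau>0$ and $w\in S$. Then (7), applied to $-w$, gives
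$$\|x'-\lambda w\|^2+\|y'-\mu w\|^2=\|z'-\tau w\|^2=0 .$$
Thus $x=(\lambda/\tau)z$ and $y=(\mu/\tau)z$. So $\phi$ is a real multiple of $z$, and $\phi_+$ is $\phi$ or $0$. Hence $p=tz$ for some $t\in\mathbb R$, and we take $u=te$. ∎

**Lemma 3.3.** *For all $x,y,v\in\mathcal H$, we have $\|x\bullet v\|^2+\|y\bullet v\|^2\le\|z\bullet v\|^2$.*

*Proof.* We may assume $z\ne0$, so that $\tau>0$. For every $a\in\mathcal H$, expansion gives
$$\|a\bullet v\|^2=\langle a^2,v^2\rangle-N_v(a')^2,\qquad N_v(a')^2:=\|a'\|^2\|v'\|^2-\langle a',v'\rangle^2 ,$$
and $N_v$ is a seminorm. It therefore suffices to prove $N(z')^2\le N(x')^2+N(y')^2$ for every seminorm $N$.

Put $m=\lambda^2+\mu^2$. From $\tau z'=\lambda x'+\mu y'$ and the Cauchy–Schwarz inequality,
$$\tau^2N(z')^2\le m\big(N(x')^2+N(y')^2\big).$$
For $N=\|\cdot\|$, the right side equals $m(\tau^2+\|z'\|^2-m)$, so $(m-\tau^2)(m-\|z'\|^2)\le0$. Since $\|z'\|\le\tau$, we get $m\le\tau^2$. The last display now gives the claim for every $N$. ∎

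**Proposition 3.2.** *Let $\psi$ be $\psi_{FB}$ or $\psi_2$, let $x,y\in\mathcal H$, and let $u$ satisfy $z\bullet u=p$.*

*(a) The function $\psi$ is Fréchet differentiable at $(x,y)$, with*
$$D_x\psi=x\bullet u-p,\qquad D_y\psi=y\bullet u-p .$$

*(b) $\langle x,D_x\psi\rangle+\langle y,D_y\psi\rangle=\|p\|^2$.*

*(c) $\langle D_x\psi,D_y\psi\rangle\ge0$, with equality if and only if $\psi(x,y)=0$.*

*Proof.* (a) Write $\psi=g(\phi)$, where $g(a)$ is $\frac12\|a\|^2$ or $\frac12\|a_+\|^2$. We use the standard estimate
$$0\le g(\phi+b)-g(\phi)-\langle p,b\rangle\le\tfrac12\|b\|^2\qquad(b\in\mathcal H).\tag{9}$$
It is clear for the first $g$. For the second, $\|a_+\|$ is the distance from $a$ to $-\mathbb K$, and $\phi-p\in-\mathbb K$. Hence $\|(\phi+b)_+\|\le\|p+b\|$, which is the upper bound. The lower bound follows from
$$g(\phi+b)+\tfrac12\|p\|^2\ge\langle(\phi+b)_+,p\rangle\ge\langle\phi+b,p\rangle=\|p\|^2+\langle p,b\rangle .$$

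Let $l=z(x+h,y+k)-z$ and $\varepsilon=\|h\|+\|k\|$, so that $\|l\|=O(\varepsilon)$ by Lemma 3.2(a). Expanding $(z+l)^2=(x+h)^2+(y+k)^2$ gives
$$z\bullet l=x\bullet h+y\bullet k+\tfrac12(h^2+k^2-l^2).\tag{10}$$
Taking the inner product with $u$, we obtain
$$\langle p,l\rangle=\langle x\bullet u,h\rangle+\langle y\bullet u,k\rangle+O(\varepsilon^2).$$
Now (9), with $b=l-h-k$, proves (a).

(b) The left side equals $\langle z^2,u\rangle-\langle x+y,p\rangle=\langle\phi,p\rangle=\|p\|^2$.

(c) We use the same expansion as [3, 10]. Since $D_x\psi=(x-z)\bullet u$ and $D_y\psi=(y-z)\bullet u$, Lemma 3.3 gives
$$2\langle D_x\psi,D_y\psi\rangle=\|\phi\bullet u\|^2+\|z\bullet u\|^2-\|x\bullet u\|^2-\|y\bullet u\|^2\ge\|\phi\bullet u\|^2 .$$
If the left side vanishes, then $\|p\|^2=\langle\phi,z\bullet u\rangle=\langle\phi\bullet u,z\rangle=0$. Conversely, a zero of $\psi$ is a minimizer, so both derivatives vanish there. ∎

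**Remark 3.1.** The choices of $u$ in Lemma 3.2 recover the formulas of [10]. If $x^2+y^2$ is interior to $\mathbb K$, then $D_x\psi=L_xL_z^{-1}p-p$. If it is a nonzero boundary point, then $\tau^2=\lambda^2+\mu^2$ and $D_x\psi=(\lambda/\tau-1)p$. At the origin $D_x\psi=0$. The formulas for $D_y\psi$ are symmetric.

Estimate (9) holds with any vector in place of $\phi$, so $\frac12\|a_+\|^2$ has derivative $a_+$. Thus $\psi_1$ is differentiable as well. By the chain rule, (2) and (3) are Fréchet differentiable for all three choices of $\psi$ whenever $F$ and $G$ are.

## 4. UNIQUE SOLVABILITY, ERROR BOUNDS, AND BOUNDED LEVEL SETS

We need two lemmas. The first is the contraction argument of [6, 12], in a form that can be applied twice; compare [1].

**Lemma 4.1.** *Let $A,B:\mathcal H\to\mathcal H$ be Lipschitz and jointly strongly monotone, with $A$ surjective. For every nonempty closed convex set $C$, there are $t>0$ and $\zeta\in\mathcal H$ such that $A(\zeta)=P_C(A(\zeta)-tB(\zeta))$.*

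*Proof.* Let $\gamma,\delta$ be Lipschitz constants of $A,B$, let $\rho$ be the monotonicity constant, and put $t=\rho/\delta^2$. Joint strong monotonicity makes $A$ injective, hence bijective. For $a=A(\zeta)-A(\xi)$ and $b=B(\zeta)-B(\xi)$,
$$\|a-tb\|^2\le\|a\|^2-\frac{\rho^2}{\delta^2}\|\zeta-\xi\|^2\le\Big(1-\frac{\rho^2}{\gamma^2\delta^2}\Big)\|a\|^2 .$$
Since $P_C$ is nonexpansive, $x\mapsto P_C(x-tB(A^{-1}x))$ is a contraction of $\mathcal H$. Take $\zeta=A^{-1}x$, where $x$ is its fixed point. ∎

The second lemma joins the expansion behind the error bounds of [2, 7, 11] with the usual argument at a Slater point.

**Lemma 4.2.** *Suppose the closed balls of radius $r\ge0$ about $\bar x$ and $\bar y$ lie in $\mathbb K$, and let $M=r+\max\{\|\bar x\|,\|\bar y\|\}$. Then, for all $x,y\in\mathcal H$,*
$$\langle x-\bar x,y-\bar y\rangle+r(\|x\|+\|y\|)\le\langle x,y\rangle+\langle\bar x,\bar y\rangle+M\big(d(x)+d(y)\big).\tag{11}$$

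*Proof.* Choose a unit vector $v$ with $\langle x,v\rangle=\|x\|$. Applying (4) to $c=\bar y-rv\in\mathbb K$ gives $r\|x\|-\langle x,\bar y\rangle\le Md(x)$. Likewise $r\|y\|-\langle\bar x,y\rangle\le Md(y)$. Adding these gives (11). ∎

The next result contains Propositions 4.1 and 4.2 of [10].

**Proposition 4.1.** *Let $F,G$ be Lipschitz and $\rho$-jointly strongly monotone, and let $F$ be strongly monotone. Then (1) has a unique solution $\zeta^*$. With $\kappa:=\rho/\max\{1,\|F(\zeta^*)\|,\|G(\zeta^*)\|\}$, every $\zeta\in\mathcal H$ satisfies*
$$\begin{aligned}\kappa\|\zeta-\zeta^*\|^2&\le\max\{0,\langle F(\zeta),G(\zeta)\rangle\}+d(F(\zeta))+d(G(\zeta))\\&\le\|(F(\zeta)\bullet G(\zeta))_+\|+d(F(\zeta))+d(G(\zeta)).\end{aligned}\tag{12}$$
*If $\psi$ satisfies (C2), as $\psi_1,\psi_{FB},\psi_2$ do, then also*
$$\kappa\|\zeta-\zeta^*\|^2\le\psi_0^{-1}(f_{LT}(\zeta))+\sqrt{2/\alpha}\,f_{LT}(\zeta)^{1/2},\tag{13}$$
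$$\kappa\|\zeta-\zeta^*\|^2\le\big(\sqrt2+\sqrt{2/\alpha}\big)\,\widehat f_{LT}(\zeta)^{1/2}.\tag{14}$$
*Here $\psi_0^{-1}$ is the inverse of $\psi_0$ on $[0,\infty)$, taken to be $+\infty$ beyond the range of $\psi_0$.*

*Proof.* For any $b\in\mathcal H$, Lemma 4.1 with $(A,B,C)=(I,F-b,\mathcal H)$ solves $F(\zeta)=b$. So $F$ is surjective, and the lemma applies to $(F,G,\mathbb K)$. It gives $t>0$ and $\zeta^*$ such that $\bar x=F(\zeta^*)$ and $\bar y=G(\zeta^*)$ satisfy $\bar x=(\bar x-t\bar y)_+$. By Moreau's decomposition, $t\bar y=(t\bar y-\bar x)_+$ and $\langle\bar x,\bar y\rangle=0$. Thus $\zeta^*$ solves (1).

Put $x=F(\zeta)$ and $y=G(\zeta)$. Inequality (11) with $r=0$ gives
$$\rho\|\zeta-\zeta^*\|^2\le\langle x,y\rangle+M\big(d(x)+d(y)\big).$$
Together with (6), this proves (12). The right side vanishes at every solution, which proves uniqueness.

Finally, (C2) gives $d(x)+d(y)\le\sqrt{2\psi(x,y)/\alpha}$, and $\psi(x,y)$ is at most each of the two merit functions. By (2) and (3),
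$$\max\{0,\langle x,y\rangle\}\le\psi_0^{-1}(f_{LT}(\zeta)),\qquad\|(x\bullet y)_+\|\le\big(2\widehat f_{LT}(\zeta)\big)^{1/2}.\tag{15}$$
Substituting in (12) yields (13) and (14). ∎

The same inequality gives Propositions 4.3 and 4.4 of [10].

**Proposition 4.2.** *Let $F,G$ be jointly monotone, with $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. Suppose that $F(\bar\zeta),G(\bar\zeta)\in\operatorname{int}\mathbb K$ for some $\bar\zeta$. Let $\psi$ satisfy (C3), as $\psi_1,\psi_{FB},\psi_2$ do.*

*(a) The set $\{\zeta\mid f_{LT}(\zeta)\le\nu\}$ is bounded for $0\le\nu<\sup\psi_0$, hence for every $\nu\ge0$ if $\psi_0$ is unbounded.*

*(b) The set $\{\zeta\mid\widehat f_{LT}(\zeta)\le\nu\}$ is bounded for every $\nu\ge0$.*

*Proof.* Let $\zeta$ range over either set, and put $x=F(\zeta)$ and $y=G(\zeta)$. By (6) and (15), which hold for any $F$, $G$ and $\psi\ge0$, the product $\langle x,y\rangle$ is bounded above. Since $\psi(x,y)\le\nu$, condition (C3) bounds $\alpha_1(x)$ and $\alpha_1(y)$ below. So $d(x)+d(y)$ is bounded, by (5).

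Apply (11) with $\bar x=F(\bar\zeta)$, $\bar y=G(\bar\zeta)$ and a sufficiently small $r>0$. Its right side is bounded above, and its first term is nonnegative by joint monotonicity. Hence $\|x\|+\|y\|$ is bounded, and therefore so is $\|\zeta\|$. ∎

**Remark 4.1.** The two hypotheses that are tacit in [10] cannot be omitted.

(i) Propositions 4.1 and 4.2 of [10] list only (C1), but take their constant $\alpha$ from (C2). Let $F(\zeta)=\zeta$ and $G(\zeta)=\zeta+e$, so that all Lipschitz and monotonicity constants equal $1$ and $\zeta^*=0$. Take $\psi_0(t)=\max\{0,t\}^2$ and $\psi=\psi_1^3$, which satisfies (C1). At $\zeta=-te$ with $0<t<1$, both merit functions equal $t^6/8$. Bounds of the form (13) or (14) would give $t^2=O(t^3)$ as $t\to0$, which is false.

(ii) The range of $\nu$ in Proposition 4.2(a) is exact. If $F=G=I$, $\psi=\psi_1$ and $\nu\ge\sup\psi_0$, then the level set contains all of $\mathbb K$.

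## 5. CONCLUSIONS

Under the hypotheses of Section 4, the main results of [10] follow from a classical contraction estimate and inequality (11). That inequality is applied at the solution for the error bounds, and at a strictly feasible point for the level sets. Both lemmas of Section 4 hold, with the same proofs, for any self-dual closed convex cone. The particular geometry of $\mathbb K$ matters mainly for the Fischer–Burmeister type terms, whose growth comes from $x+\phi_+\in\mathbb K$ and whose derivatives come from (10).

## REFERENCES

1. P. K. Anh, T. N. Hai and N. V. Manh. Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces. arXiv:2412.19054.
2. J.-S. Chen (2006). Two classes of merit functions for the second-order cone complementarity problem. *Math. Methods Oper. Res.* 64:495–519.
3. J.-S. Chen and P. Tseng (2005). An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. *Math. Program.* 104:293–327.
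4. Y. Chiang, S. Pan and J.-S. Chen (2011). A merit function method for infinite-dimensional SOCCPs. *J. Math. Anal. Appl.* 383:159–178.
5. M. Fukushima, Z.-Q. Luo and P. Tseng (2002). Smoothing functions for second-order-cone complementarity problems. *SIAM J. Optim.* 12:436–460.
6. J.-L. Lions and G. Stampacchia (1967). Variational inequalities. *Comm. Pure Appl. Math.* 20:493–519.
7. Z.-Q. Luo and P. Tseng (1997). A new class of merit functions for the nonlinear complementarity problem. In *Complementarity and Variational Problems: State of the Art*, SIAM, pp. 204–225.
8. J.-J. Moreau (1962). Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* 255:238–240.
9. Defeng Sun and Jie Sun (2005). Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions. *Math. Program.* 103:575–581.
10. Juhe Sun and J.-S. Chen (2010). Two classes of merit functions for infinite-dimensional second order complimentary problems. *Numer. Funct. Anal. Optim.* 31:387–413.
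11. P. Tseng (1998). Merit functions for semi-definite complementarity problems. *Math. Program.* 83:159–185.
12. E. H. Zarantonello (1960). *Solving functional equations by contractive averaging.* Technical Report 160, Mathematics Research Center, University of Wisconsin.
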